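# The Exact Minimax Hellinger Risk of a Group-Specific Recommender System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group effects help a recommender system serve users and items with few ratings, but the existing error bound for the group-specific latent factor model does not reflect them. For $n$ users, $m$ items, $K$ factors and $|\Omega|$ ratings, that bound is of order $K(n+m)/|\Omega|$ times a logarithm. We determine the minimax squared Hellinger risk, including its constant, in terms of the numbers $N,M$ of groups and the size $\tau$ of the individual effects. It is asymptotically $\{K(N+M)+\mathcal P(\tau)\}/(4|\Omega|)$, where $\mathcal P(\tau)$ is a Pinsker-type quantity of order $\min(|\Omega|\tau^2,n+m)$. We assume fixed $K$, a smooth rating family, relatively few known groups, a known product design with balance conditions, and a weak incoherence condition. The numerator must diverge and be small relative to $|\Omega|$. No singular value is bounded below, and there may be far fewer ratings than users. The case of unrestricted individual effects is also solved for known designs comparable to a product. The estimators are not claimed to be computationally efficient.

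**Key words:** Cold-start problem; Group-specific latent factors; Matrix completion; Minimax constant.

## 1 Introduction

A recommender system predicts unobserved ratings from a small part of a user–item table. Prediction is hardest for users and items with little history. Bi, Qu, Wang and Shen (2017) address this cold-start problem by writing each latent factor as an individual effect plus a group effect. Their Theorem 1 bounds the squared Hellinger error of a penalized likelihood estimator, with an exponential tail, by a multiple of
$$\frac{(n+m)K}{|\Omega|}\log\frac{|\Omega|}{\sqrt{nmK}}.\tag{1}$$
This bound is the same whether the groups explain everything or nothing, and it gives no information when $|\Omega|\le n+m$.

Much is known about the model without groups. For example, Klopp (2015) and Liu and Weng (2024) obtain optimal rates without logarithms. Chen et al. (2019) attain the oracle constant for Gaussian noise, and Huang and Gu (2026) prove rowwise efficiency for exponential families. These two results require uniform sampling and singular values well above the noise level. Gavish and Donoho (2017) treat weak singular values for a fully observed matrix in white noise. Lelarge and Miolane (2019) and Guionnet et al. (2022) compute Bayes risks under product priors, the latter with inhomogeneous noise.

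This article replaces (1) by the exact asymptotic minimax risk
$$\frac{K(N+M)+\mathcal P(\tau)}{4|\Omega|},$$
under the smoothness, design, incoherence and growth conditions of Theorem 2. The formula covers the whole passage from pure group effects to unrestricted individual effects, and it can be smaller than (1) by a power of $n$.

The main difficulty is that the model is singular. Some factors may be barely detectable, while others make the Fisher information vary across the table. We handle this through a bound on the Bayes risk of a bilinear model that holds for arbitrary dependent priors and arbitrary bounded weights, and uses only two moments of the noise.

Section 2 sets up the model, Section 3 describes the method, Section 4 states the main results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Background and Model Framework

### 2.1 The model

User $u$ belongs to a known group $v_u\le N$, and item $i$ to a known group $j_i\le M$. Let
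$$\theta_{ui}=(\mathbf p_u+\mathbf s_{v_u})'(\mathbf q_i+\mathbf t_{j_i}),$$
where all effects lie in $\mathbb R^K$ and $\gamma=(\mathbf P,\mathbf Q,\mathbf S,\mathbf T)$ satisfies $\|\gamma\|_\infty\le L$. Then $\Theta=(\theta_{ui})$ belongs to the set $\mathcal M$ of matrices with rank at most $K$ and entries in $J=[-4KL^2,4KL^2]$.

Write $s=|\Omega|$ and $d=n+m$. The data $Z_1,\dots,Z_s$ are independent triples $(u,i,r)$. The pair $(u,i)$ is drawn from a known distribution $\pi$, and $r$ has density $f_{\theta_{ui}}$. An estimator is a possibly randomized map into $J^{n\times m}$. Its loss is
$$h^2(\hat\Theta,\Theta)=\sum_{u,i}\pi_{ui}\,h^2(f_{\hat\theta_{ui}},f_{\theta_{ui}}),\qquad h^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2d\nu .$$
For uniform $\pi$ this is the loss of Bi et al. (2017).

**Assumption 1.** On an open interval containing $J$, $f_\theta>0$ and $\log f_\theta$ is twice continuously differentiable in $\theta$. Both derivatives are bounded in absolute value by some $F(r)$ with $\sup_\theta E_\theta e^{c_0F}<\infty$ for some $c_0>0$. Some statistic $\phi$ has $\sup_\theta E_\theta\phi^2<\infty$ and a mean $\psi(\theta)$ with positive derivative.

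This covers regular exponential families with $J$ inside the natural parameter space, ordinal probit and logit ratings, and logistic or Student location families.

**Assumption 2.** The marginals $\alpha_u,\beta_i$ of $\pi$ are positive, and $A_0^{-1}\le\pi_{ui}/(\alpha_u\beta_i)\le A_0$.

Throughout, $K,L,A_0$ and the family are fixed, and constants $C$ depend only on them.

Let $g_\theta$ be the score and $I(\theta)=E_\theta g_\theta^2$. Differentiation under the integral shows that $I$ and the derivative of $\psi$ are Lipschitz and bounded away from zero on $J$. Taylor's formula gives, uniformly for $\theta,\theta+\epsilon\in J$,
$$\big\|f_{\theta+\epsilon}^{1/2}-f_\theta^{1/2}(1+\epsilon g_\theta/2)\big\|_2\le C\epsilon^2,\tag{2}$$
$$E_{\theta+\epsilon}g_\theta=I(\theta)\epsilon+O(\epsilon^2),\qquad E_{\theta+\epsilon}g_\theta^2=I(\theta)+O(|\epsilon|),\tag{3}$$
$$E_\theta(f_{\theta+\epsilon}/f_\theta-1-\epsilon g_\theta)^2\le C\epsilon^4\quad\text{if }|\epsilon|\le c_0/4.\tag{4}$$
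By Cauchy–Schwarz, any function $\varphi$ and densities $f,\tilde f$ satisfy
$$\Big\{\int\varphi(f-\tilde f)\,d\nu\Big\}^2\le2h^2(f,\tilde f)\int\varphi^2(f+\tilde f)\,d\nu.\tag{5}$$
Taking $\varphi=\phi$ and using (2) shows that $h(f_\theta,f_{\theta+\epsilon})\asymp|\epsilon|$.

Pooling ratings within groups produces mixtures, so we also allow slight misspecification. The data have *departure at most $\omega$* from $\Theta$ if the rating density $f^*_{ui}$ of each pair is a mixture of $\{f_\theta:\theta\in J\}$ and
$$s\sum_{u,i}\pi_{ui}h_{ui}^2\le\omega,\qquad h_{ui}=h(f^*_{ui},f_{\theta_{ui}}).$$
Unless a departure is mentioned, it is zero.

### 2.2 Leverage

Put $\sigma_{ui}=(s\alpha_u\beta_i)^{1/2}$ and $X=(\sigma_{ui}\theta_{ui})$. Let $\ell_u$ and $\ell_i$ be the diagonal entries of the projections onto the column and row spaces of $X$. For $\mu\ge1$, call $\Theta$ *$\mu$-incoherent* if $\ell_u\le\mu\alpha_u$ and $\ell_i\le\mu\beta_i$ for all $u,i$. This places no lower bound on the singular values. Define
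$$\ell_{ui}=\ell_u+\ell_i+\frac1d,\qquad\Lambda(\Theta)=\frac1d\sum_{u,i}\ell_{ui}\min\Big(1,\frac{\ell_{ui}}{s\pi_{ui}}\Big),\qquad\rho=s\min(n,m)\min_{u,i}\pi_{ui}.$$
Under uniform sampling, $\rho=s/\max(n,m)$. Since $\sum\ell_{ui}\le(K+1)d$ and $s\alpha_u,s\beta_i\ge\rho$,
$$\Lambda(\Theta)\le C\mu/\rho\quad\text{for every $\mu$-incoherent }\Theta\in\mathcal M.\tag{6}$$

## 3 The General Method

We bound the Bayes risk under every prior and then apply the minimax theorem. The first ingredient is a pilot estimator, which comes from known results.

**Lemma 1.** Under Assumptions 1 and 2, any $s_0\le s$ observations yield an estimator $\tilde\Theta\in\mathcal M$ such that
$$P\{s_0h^2(\tilde\Theta,\Theta)>C(d+\omega+x)\}\le e^{-x}$$
for all $x>0$, all $\Theta\in\mathcal M$ and all data with departure at most $\omega$.

The second ingredient shows that side information of small entropy is almost free. Its proof uses the chain rule for predictive distributions, as in Yang and Barron (1999).

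Fix a finitely supported prior on a parameter that determines $\Theta$ and the rating densities, with departure at most $\omega$. Let $0<\eta\le1/10$, $s\ge1/\eta$ and $s_0=\lceil\eta s\rceil$. Let *marks* be auxiliary random variables, independent of the parameter and the data. Let $W$ be a discrete function of the parameter, $Z_1,\dots,Z_{s_0}$ and the marks. Suppose that its entropy, given $Z_1,\dots,Z_{s_0}$ and the marks, is at most $H$.

**Lemma 2.** Under Assumption 1, there are $s_1\in[(1-4\eta)s,(1-3\eta)s]$ and an estimator $\hat\Theta$, which does not use $W$, with the following property. Let $\mathcal D^+$ be generated by $W$, the marks, $Z_1,\dots,Z_{s_0}$ and a further sample of Poisson$(s_1)$ size. For all $\mathcal D^+$-measurable $\Theta^0\in J^{n\times m}$ and $\check\Theta\in\mathbb R^{n\times m}$,
$$4sEh^2(\hat\Theta,\Theta)\le(1+\eta)sE\sum\pi_{ui}I(\theta^0_{ui})(\check\theta_{ui}-\theta_{ui})^2+CsE\sum\pi_{ui}|\theta_{ui}-\theta_{ui}^0|^3+\frac{C(H+\omega+1)}{\eta^2}.$$

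The third ingredient supplies the constant. Let $\mathcal H\subset\mathcal T$ be $\sigma$-fields. Let $x_u,y_i\in\mathbb R^K$, $D\in\mathbb R^{K\times K}$ and $w_{ui}\ge0$ be $\mathcal H$-measurable, and let $a_u,b_i\in\mathbb R^K$ be $\mathcal T$-measurable. Suppose that, for some $B\ge1$,
$$|a_u|,\ |b_i|,\ w_{ui},\ \sqrt d\,\|D\|,\ \sum_u|x_u|^2,\ \sum_i|y_i|^2\ \le B.$$
Put $\varrho_u=|x_u|^2+1/d$, $\varrho_i=|y_i|^2+1/d$ and
$$\Delta_{ui}=a_u'y_i+x_u'b_i+a_u'Db_i.$$

**Lemma 3.** Given $\mathcal T$, let the $Y_{ui}$ be independent, with means $w_{ui}\Delta_{ui}+e_{ui}$ and variances at most $\chi w_{ui}+v_{ui}$. Suppose that $1\le\chi\le2$, $v_{ui}\ge0$ and
$$E\sum_{u,i}\{e_{ui}^2+v_{ui}(\varrho_u+\varrho_i)\}\le\zeta d.$$
Give each user and item two uniform marks on $[0,1]$, all independent of each other and of $(\mathcal T,Y)$. Disclose $a_u$ or $b_i$ when its second mark is at most $\kappa\in(0,1]$. Then some $\hat\Delta$, depending only on $\mathcal H$, $Y$, the marks and the disclosed vectors, satisfies
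$$E\sum w_{ui}(\hat\Delta_{ui}-\Delta_{ui})^2\le d\{\chi K+C(B/\kappa)^{C_1}(d^{-1/32}+\zeta^{1/2})\},$$
where $C_1$ is an absolute constant.

Disclosing random coordinates is the pinning device of Montanari (2008) and Coja-Oghlan et al. (2018). Reinserting withheld rows is the cavity method; see Lelarge and Miolane (2019). Here no replica formula is computed. Instead, a Bessel-type inequality for each user and item leaves a surplus, and the surpluses together pay for the bilinear part of the error.

## 4 Theory

We begin with a finite-sample bound, which will be applied to both the table of individuals and the table of groups.

**Theorem 1.** Under Assumptions 1 and 2, there is an absolute constant $c>0$ with the following property. For all $n,m,s$ and $\varepsilon\in[1/d,1]$, some estimator satisfies
$$Eh^2(\hat\Theta,\Theta)\le\frac{n+m}{4|\Omega|}\,(K+C\varepsilon^c)$$
whenever $\Theta\in\mathcal M$, $\Lambda(\Theta)\le\varepsilon$ and the departure is at most $\varepsilon d$. For every $\Theta\in\mathcal M$, every departure $\omega$ and every $x>0$, the same estimator satisfies
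$$P\{|\Omega|\,h^2(\hat\Theta,\Theta)>C(n+m+\omega+x)\}\le e^{-x}.$$

For lower bounds, fix $\delta\in(0,1/4)$. Let the $\xi_l$ be independent, with a smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\delta$. Take $\gamma^0$ with $\|\gamma^0\|_\infty\le(1-\delta)L$, matrix $\Theta^0$, and total factors $\mathbf x_u=\mathbf p_u+\mathbf s_{v_u}$ and $\mathbf y_i=\mathbf q_i+\mathbf t_{j_i}$. Suppose that the Gram matrices $\sum\alpha_u\mathbf x_u\mathbf x_u'$ and $\sum\beta_i\mathbf y_i\mathbf y_i'$ have eigenvalues bounded away from zero.

A *unit* is a user, an item or a group. A unit $V$ consisting of users has information matrix $s\sum_{u\in V}\sum_i\pi_{ui}I(\theta^0_{ui})\mathbf y_i\mathbf y_i'$, and similarly for items. For each eigenpair $(\iota_l,\mathbf e_l)$ of each unit, add $(z_l/\iota_l)^{1/2}\xi_l\mathbf e_l$ to the effect of that unit, where $z_l\ge0$. This defines a prior.

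**Lemma 4.** Under Assumptions 1 and 2, suppose that the added vectors tend to zero uniformly. Then every estimator has Bayes risk satisfying
$$4sEh^2(\hat\Theta,\Theta)\ge\frac{1-o(1)}{1+\delta}\sum_l\frac{z_l}{1+z_l}-O(1+z^*N^*).$$
Here $z^*$ is the largest $z_l$ of an individual user or item, and $N^*$ is the number of perturbed groups.

**Corollary 1.** Under Assumptions 1 and 2, let all $\alpha_u,\beta_i\le1/(2K)$, $d\to\infty$, $\mu\ge3K$ and $\mu/\rho\to0$. The minimax risk over all $\gamma$ with $\|\gamma\|_\infty\le L$ and $\mu$-incoherent $\Theta$ is
$$(1+o(1))\frac{K(n+m)}{4|\Omega|}.$$

The condition $\mu=o(\rho)$ cannot in general be relaxed to $\mu\le\rho$.

**Proposition 1.** Let the ratings be $N(\theta,1)$, with $K=1$, $L=2$ and uniform sampling. Let $m\le n/5$ and $s=\rho n$, where the integer $\rho$ divides $m$. For $\mu=\rho$ and large $s$, the minimax risk over the class in Corollary 1 is at least $0.31n/s$, whereas $K(n+m)/(4s)\le0.3n/s$.

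We now quantify the benefit of the groups.

**Assumption 3.** We have $\pi_{ui}=\alpha_u\beta_i$, $\alpha_u\ge1/(A_0n)$ and $\beta_i\ge1/(A_0m)$. Each user group has probability between $1/(A_0N)$ and $1/(2K)$. Each item group has probability between $1/(A_0M)$ and $1/(2K)$.

A *block* is the product of a user group and an item group. Let $\bar\Theta$ be obtained by $\pi$-averaging $\Theta$ over each block. Let $\mathcal S(\tau,\mu)$ consist of all $\gamma$ with $\|\gamma\|_\infty\le L$ such that $\Theta$ and $\bar\Theta$ are $\mu$-incoherent and
$$\sum_u\alpha_u|\mathbf p_u|^2+\sum_i\beta_i|\mathbf q_i|^2\le\tau^2,\qquad|\mathbf p_u|^2,\ |\mathbf q_i|^2\le\mu\tau^2\ \text{ for all }u,i.$$
Given group effects, let $\lambda_1,\dots,\lambda_{Kd}$ be the eigenvalues of the $d$ matrices
$$G_u=\sum_i\beta_iI(\mathbf s_{v_u}'\mathbf t_{j_i})\,\mathbf t_{j_i}\mathbf t_{j_i}',\qquad G_i=\sum_u\alpha_uI(\mathbf s_{v_u}'\mathbf t_{j_i})\,\mathbf s_{v_u}\mathbf s_{v_u}'.$$
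Define
$$\mathcal P(\tau)=\max\Big\{\sum_l\frac{\lambda_lx_l}{1+\lambda_lx_l}:\ x_l\ge0,\ \sum_lx_l\le s\tau^2,\ \|(\mathbf S,\mathbf T)\|_\infty\le L\Big\}.\tag{7}$$
For fixed $(\mathbf S,\mathbf T)$ this is the allocation problem of Pinsker (1980).

**Theorem 2.** Under Assumptions 1 and 3, put $d_*=N+M+\min(s\tau^2,n+m)$. Suppose that
$$d_*\to\infty,\qquad\mu\to\infty,\qquad\mu d_*/s\to0,\qquad(N+M)\log s=o(n+m).$$
Then $\mathcal P(\tau)\asymp\min(s\tau^2,n+m)$, and
$$\inf_{\hat\Theta}\ \sup_{\gamma\in\mathcal S(\tau,\mu)}Eh^2(\hat\Theta,\Theta)=(1+o(1))\,\frac{K(N+M)+\mathcal P(\tau)}{4|\Omega|}.$$

For $N(\theta,1)$ ratings and $K=1$, the maximum in (7) has every $\lambda_l=L^2$ and equal $x_l$. The risk is then asymptotically
$$\frac1{4|\Omega|}\Big\{N+M+\frac{(n+m)L^2|\Omega|\tau^2}{n+m+L^2|\Omega|\tau^2}\Big\}.$$

As a cold-start example, take $n=m=|\Omega|$, $N=M\asymp n^{1/2}$, $\tau=n^{-1/4}$ and $\mu=\log n$. Each user has one rating on average. The risk is of order $n^{-1/2}$, although $K(n+m)/|\Omega|$ does not tend to zero.

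## 5 Discussion

The proof of Theorem 2 identifies three regimes. When $|\Omega|\tau^2\ll n+m$, predicting by groups alone is asymptotically minimax. When the two quantities are comparable, linear shrinkage of individuals toward their groups determines the risk. When $|\Omega|\tau^2\gg n+m$, the groups give no first-order gain in the worst case.

Assumption 1 is stronger than the Lipschitz condition behind (1). Our estimators use $\pi$ and the parameters of the class, and they are not the penalized likelihood estimator. We leave open efficient computation, unknown groups, growing $K$, and the constant for coherent matrices.

## Appendix

### Proof of Lemma 1

We use the following result of Birgé (2006). Suppose that, for all $r$, every Hellinger ball of radius $2r$ in a model is covered by $e^{D_0}$ balls of radius $r$, where $D_0\ge1$. Then some estimator $\tilde P$ in the model, based on $s_0$ independent observations from any law $P^*$, satisfies
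$$s_0h^2(P^*,\tilde P)\le C\{s_0\inf_Ph^2(P^*,P)+D_0+x\}$$
with probability at least $1-e^{-x}$. The infimum is over the model.

On $\mathcal M$ we have $sh^2(\Theta,\tilde\Theta)\asymp\|X-\tilde X\|_F^2$, and $X-\tilde X$ has rank at most $2K$. Matrices of this rank and unit Frobenius norm have a $t$-net of size $(9/t)^{2K(d+1)}$ (Candès and Plan, 2011, Lemma 3.1). Discretizing the norm as well gives $D_0\le Cd$. The triangle inequality now gives the lemma. ∎

### Proof of Lemma 2

Extend the data to an infinite sequence. Let $I_j$ be the mutual information between $W$ and $Z_{s_0+j+1}$, given the earlier observations and the marks. The chain rule gives $\sum_jI_j\le H$. Since $\int_0^\infty e^{-t}t^j/j!\,dt=1$, some $s_1$ in the stated interval has $EI_{s^*}\le H/(\eta s)$ for an independent $s^*\sim$ Poisson$(s_1)$.

Let $\mathcal D$ be generated by $s^*$ and the first $s_0+s^*$ observations. Define, entrywise,
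$$\hat\theta=\psi^{-1}(E[\psi(\theta)\mid\mathcal D]),\qquad\theta^+=\psi^{-1}(E[\psi(\theta)\mid\mathcal D^+]).$$
By Chebyshev's inequality, $s_0+s^*>s$ has probability at most $1/(\eta^2s)$. Using an arbitrary estimate on that event adds at most $8/\eta^2$ to $4sEh^2$.

The predictive laws of the next observation given $\mathcal D^+$ and given $\mathcal D$ have expected Kullback–Leibler divergence $EI_{s^*}$. This bounds their expected squared Hellinger distance. Apply (5) with $\varphi=\phi$ to these laws at each pair, and also to $f^*_{ui}$ and $f_{\theta_{ui}}$. We obtain
$$sEh^2(\hat\Theta,\Theta^+)\le C(H/\eta+\omega).$$

For one entry, put $\theta^\circ=E[\theta\mid\mathcal D^+]$ and $\bar\epsilon^3=E[|\theta-\theta^0|^3\mid\mathcal D^+]$. Expanding $\psi$ at $\theta^\circ$ gives $|\theta^+-\theta^\circ|\le C\bar\epsilon^2$. By (2),
$$4h^2(f_{\theta^+},f_\theta)\le I(\theta^0)(\theta^\circ-\theta)^2+C(|\theta-\theta^0|^3+\bar\epsilon^3).$$
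Replacing $\theta^\circ$ by $\check\theta$ cannot decrease the expectation of the first term. Combine the two displays using $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$. ∎

### Proof of Lemma 3

In this proof, $\lesssim$ and $O(\cdot)$ hide $C$ times an absolute power of $B/\kappa$. Users and items are called vertices. Every statement about users has a symmetric version for items.

*Step 1: two close $\sigma$-fields.* Put $k=\lceil d^{1/8}\rceil\ge2$. A vertex is *heavy* if $\varrho>d^{-1/2}$, and *light* otherwise. There are $O(\sqrt d)$ heavy vertices. At time $t$, a vertex is *active* if it is heavy or its first mark is at most $t$. It is *pinned* if it is active and its second mark is at most $\kappa t$.

Let $\mathcal F_t$ be generated by $\mathcal H$, all first marks, the pinned sets up to time $t$, their vectors, and the $Y_{ui}$ with both ends active. Let $\mathsf M_t$ list the conditional expectations of all $a_u,a_ua_u',b_i,b_ib_i'$ given $\mathcal F_t$. This is a martingale with $\|\mathsf M_t\|^2\lesssim d$. Hence two consecutive times $t_0<t_1$ among $1-1/k+j/k^2$, $0\le j\le k$, satisfy $E\|\mathsf M_{t_1}-\mathsf M_{t_0}\|^2\lesssim d/k$.

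Write $\mathcal G=\mathcal F_{t_0}$ and $\mathcal F=\mathcal F_{t_1}$. A vertex is *old* if it is active at $t_0$, and *new* if it becomes active in $(t_0,t_1]$. The variable
$$\Xi=d^{-1}\|\mathsf M_{t_1}-\mathsf M_{t_0}\|^2+\sum_{\text{not old}}\varrho$$
satisfies $\Xi\lesssim1$ and $E\Xi\lesssim1/k$.

Bars and hats on $a,b$ denote conditional means given $\mathcal G$ and $\mathcal F$, respectively. Put
$$\delta a_u=a_u-\hat a_u,\quad\delta b_i=b_i-\hat b_i,\quad\hat x_u=x_u+D'\hat a_u,\quad\hat y_i=y_i+D\hat b_i,\quad\bar y_i=y_i+D\bar b_i.$$
Put $V_u=\mathrm{Cov}(\delta a_u\mid\mathcal G)$ and $U_u=\mathrm{Cov}(\hat a_u\mid\mathcal G)$, and define $V_i,U_i$ likewise. We use two facts.

(i) Let $\mathcal A$ be generated by $\mathcal T$, $Y$, and the active and pinned sets at $t_1$. The means $\hat a,\hat b$ depend on the marks only through these sets, so they are $\mathcal A$-measurable. Given $\mathcal A$, the light active vertices are new independently, with probability $p=1/(k^2t_1)$.

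(ii) If $\Phi=\sum_{i\text{ old}}\Phi_i(b_i)$ for $\mathcal G$-measurable functions $\Phi_i$, then
$$E\big[\|\Phi-E(\Phi\mid\mathcal F)\|^2\mid\mathcal G\big]\lesssim k^2\sum_i\sup_{|b|\le B}\|\Phi_i(b)\|^2.$$
Indeed, given $\mathcal G$ and $\mathcal T$, old unpinned items become pinned independently, with a known probability at least $\kappa/k^2$. Inverse probability weighting gives an $\mathcal F$-measurable estimate with this error, and the conditional mean does at least as well.

*Step 2: cross terms.* Let $\hat\Delta_{ui}=\hat a_u'y_i+x_u'\hat b_i+\hat a_u'D\hat b_i$. Then $\Delta-\hat\Delta=R^1+R^2+R^3$, where
$$R^1_{ui}=\delta a_u'\hat y_i,\qquad R^2_{ui}=\hat x_u'\delta b_i,\qquad R^3_{ui}=\delta a_u'D\,\delta b_i.$$
Define
$$H_u=\sum_{i\text{ old}}w_{ui}\bar y_i\delta b_i',\qquad\hat H_u=\sum_iw_{ui}\hat y_i\delta b_i',\qquad\bar H_u=\sum_{i\text{ old}}w_{ui}\bar y_i(b_i-\bar b_i)'.$$
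We have $\sum_i|\hat y_i-\bar y_i|^2\lesssim\Xi$. Fact (ii) and Cauchy–Schwarz give
$$E[\|H_u\|^2\mid\mathcal G]\lesssim k^2,\qquad\|\hat H_u-H_u\|+\|\bar H_u-H_u\|\lesssim(d\Xi)^{1/2}.\tag{8}$$
In the $w$-weighted inner product,
$$\langle R^1,R^2+R^3\rangle_w=\sum_u\delta a_u'\hat H_u(x_u+D'a_u).$$
Since $\sum_u\varrho_u^{1/2}\lesssim\sqrt d$, its expectation is $O(dk^{-1/2})$. The item version of (8) bounds $E\langle R^2,R^3\rangle_w$ in the same way. Therefore
$$E\|\Delta-\hat\Delta\|_w^2=\sum_{j=1}^3E\|R^j\|_w^2+O(dk^{-1/2}).\tag{9}$$

*Step 3: reduction to new vertices.* Write $F_u\approx\tilde F_u$ if
$$E\sum_{u\text{ new}}\|F_u-\tilde F_u\|^2\lesssim pdk^{-1/2}.$$
This relation is preserved by conditional expectation given $\mathcal G$. It holds whenever $\|F_u-\tilde F_u\|^2\lesssim\Xi+1/k$ for all $u$, because the number of new users has $L_2$ norm $O(pd)$.

Let the matrices $\varphi_i$ be $\mathcal A$-measurable, with $\|\varphi_i\|\lesssim\varrho_i$. By (i),
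$$\sum_{i\text{ light}}w_{ui}\varphi_i\approx p^{-1}\sum_{i\text{ new}}w_{ui}\varphi_i,\tag{10}$$
since the sampling variance is $O(d^{-1/2}/p)=O(k^{-2})$ and inactive items contribute $O(\Xi)$. If the left side is $\approx$ a $\mathcal G$-measurable family, we may therefore replace $\varphi_i$ on the right by $E[\varphi_i\mid\mathcal G]$.

First take $\varphi_i=\hat y_i\hat y_i'$, and put $\Gamma_u=\sum_{i\text{ old}}w_{ui}\bar y_i\bar y_i'$. Then $\sum_iw_{ui}\varphi_i\approx\Gamma_u$, and the left side of (10) is $\approx$ the part of $\Gamma_u$ from light items. As $E[\varphi_i\mid\mathcal G]\succeq DU_iD'$,
$$\Gamma_u\succeq p^{-1}\sum_{i\text{ new}}w_{ui}DU_iD'+F_u,\qquad F_u\approx0.\tag{11}$$

Next take $\varphi_i=D\,\delta b_i\delta b_i'D'$, and put $\Phi_u=\sum_{i\text{ old}}w_{ui}D(b_i-\bar b_i)(b_i-\bar b_i)'D'$. Then
$$\sum_iw_{ui}\varphi_i\approx\Phi_u\approx E[\Phi_u\mid\mathcal F]\approx E[\Phi_u\mid\mathcal G].$$
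The middle relation follows from (ii), and the other two from the definition of $\Xi$. Heavy items contribute $O(d^{-1/2})$. Thus (10) gives $\sum_iw_{ui}\varphi_i\approx p^{-1}\sum_{i\text{ new}}w_{ui}DV_iD'$.

With these two choices of $\varphi_i$, the sum $\sum_u\delta a_u'(\sum_iw_{ui}\varphi_i)\delta a_u$ equals $\|R^1\|_w^2$ and $\|R^3\|_w^2$, respectively. Its terms are $O(1)$ and $\mathcal A$-measurable. By (i), replacing $\sum_u$ by $p^{-1}\sum_{u\text{ new}}$ changes its expectation by $O(d/k)$. Hence, up to errors $O(dk^{-1/4})$,
$$E\|R^1\|_w^2=p^{-1}E\sum_{u\text{ new}}\mathrm{tr}\,\Gamma_uV_u,\qquad E\|R^3\|_w^2=p^{-2}E\sum_{u,i\text{ new}}w_{ui}\,\mathrm{tr}(V_uDV_iD').\tag{12}$$

*Step 4: one new user.* For a new user, consider the $\mathcal F$-measurable statistic
$$T_u=\sum_{i\text{ old}}\bar y_i(Y_{ui}-w_{ui}x_u'\bar b_i)=\Gamma_ua_u+z_u+e_u,$$
where
$$z_u=\sum_{i\text{ old}}\bar y_i(Y_{ui}-E[Y_{ui}\mid\mathcal T]),\qquad e_u=\sum_{i\text{ old}}\bar y_ie_{ui}+\bar H_u(x_u+D'a_u).$$
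Row $u$ of $Y$ is not used in $\mathcal G$. Thus $E[z_u\mid\mathcal G,\mathcal T]=0$, and
$$E[z_uz_u'\mid\mathcal G]\preceq\chi\Gamma_u+\upsilon_u\mathrm{Id},\qquad\upsilon_u=E\Big[\sum_iv_{ui}|\bar y_i|^2\,\Big|\,\mathcal G\Big].$$
Given $\mathcal T$, a user is new with probability at most $p$. Also, $p^{-1}\sum_{u\text{ new}}\varrho_u$ has $L_2$ norm $O(1)$. Together with (8), these facts give
$$p^{-1}E\sum_{u\text{ new}}(|e_u|^2+\upsilon_u)\lesssim d(\zeta+k^{-1/2}).\tag{13}$$

Now condition on $\mathcal G$ and drop the index $u$. With probability $\kappa t_1\ge\kappa/2$, independently of $a$, the user is pinned and $\hat a=a$. Therefore
$$U\succeq(\kappa/2)\mathrm{Cov}(a)\succeq(\kappa/2)V.$$
With $U^+$ the pseudoinverse, put $A=\mathrm{Id}+VU^+$ and $Q=AV=V+VU^+V$. Since $V^{1/2}U^+V^{1/2}\preceq(2/\kappa)\mathrm{Id}$, we have $\|Q\|\lesssim1$ and $AVA'\preceq(1+2/\kappa)Q$.

The vector
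$$g=VU^+(\hat a-\bar a)-\delta a=VU^+(a-\bar a)-A\,\delta a$$
has covariance $Q$. From $E(a-\bar a)z'=0$ and $E\,\delta a\,T'=0$ we get
$$Egz'=Q\Gamma+A\,E(\delta a\,e').$$
Let $\lambda>0$ be an eigenvalue of $\Gamma Q$, with eigenvector $q$ normalized by $q'Qq=1$. Multiply the last identity by $q'$ on the left and $Qq$ on the right. Cauchy–Schwarz yields
$$\lambda\le(\chi\lambda+\upsilon\|Q\|)^{1/2}+\{(1+2/\kappa)\|Q\|E|e|^2\}^{1/2}.$$
Since $(\chi\lambda)^{1/2}\le(\chi+\lambda)/2$, it follows that $\lambda\le\chi+O\{(\upsilon+E|e|^2)^{1/2}\}$. Summing over eigenvalues and new users, and using (13), gives
$$p^{-1}E\sum_{u\text{ new}}\mathrm{tr}\,\Gamma_u(V_u+V_uU_u^+V_u)\le\chi Kn+O\{d(\zeta^{1/2}+k^{-1/4})\}.\tag{14}$$

*Step 5: combining users and items.* Put $A_1=(U_u^+)^{1/2}V_uDU_i^{1/2}$ and $A_2=U_u^{1/2}DV_i(U_i^+)^{1/2}$. The range of each $V$ lies in that of the corresponding $U$. So the inequality $\|A_1\|_F^2+\|A_2\|_F^2\ge2\,\mathrm{tr}A_1'A_2$ reads
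$$\mathrm{tr}(DU_iD'V_uU_u^+V_u)+\mathrm{tr}(D'U_uDV_iU_i^+V_i)\ge2\,\mathrm{tr}(V_uDV_iD').$$
Add (14) to its item version, and apply (11), this inequality and (12). The result is
$$E\|R^1\|_w^2+E\|R^2\|_w^2+2E\|R^3\|_w^2\le\chi Kd+O\{d(\zeta^{1/2}+k^{-1/4})\}.$$
The lemma follows from (9). ∎

### Proof of Theorem 1

Fix a finitely supported prior on the class in the first assertion. Let $\eta=\varepsilon^c/10$, with $c\le1/2$ chosen below. If $s<1/\eta$, the risk bound follows from $h^2\le2$, so assume $s\ge1/\eta$. Here $\lesssim$ hides $C$ times an absolute power of $1/\eta$.

*Step 1: local coordinates.* Apply Lemma 1 to the first $s_0$ observations, and put $\tilde X=(\sigma_{ui}\tilde\theta_{ui})$. Take $r^2=Cd/\eta$ with $C\ge1$ large. The event $\mathcal E=\{\|X-\tilde X\|_F\le r\}$ then satisfies $E[\|X-\tilde X\|_F^2;\mathcal E^c]\lesssim1$.

Work on $\mathcal E$. Let $U,V$ contain the $k\ge0$ pairs of singular vectors of $\tilde X$ with singular values at least $2r$. Put
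$$S=U'XV,\qquad A_1=XV-US,\qquad B_1=X'U-VS'.$$
Then $\|S^{-1}\|\le1/r$ and $\|A_1\|_F,\|B_1\|_F\le r$. The Schur complement
$$X_2=X-XVS^{-1}U'X=(\mathrm{Id}-UU')X(\mathrm{Id}-VV')-A_1S^{-1}B_1'$$
has rank at most $K-k$ and operator norm at most $4r$. Its column and row spaces lie in those of $X$. Its singular value decomposition gives $X_2=A_2B_2'/r$, where $A_2,B_2$ have $K-k$ columns in those spaces and operator norms at most $2r$.

Define
$$a^*=(A_1,A_2),\quad b^*=(B_1,B_2),\quad x^*=(U,0),\quad y^*=(V,0),\quad D^*=\mathrm{diag}(S^{-1},\mathrm{Id}/r).$$
Then
$$X=USV'+a^*y^{*\prime}+x^*b^{*\prime}+a^*D^*b^{*\prime}.$$
The matrix $x^*+a^*D^*=(XVS^{-1},A_2/r)$ has bounded norm, and its columns lie in the column space of $X$. Its $u$th row therefore has norm at most $C\ell_u^{1/2}$. Likewise, the $i$th row of $y^*+b^*D^{*\prime}$ has norm at most $C\ell_i^{1/2}$.

*Step 2: side information.* Round the entries of $a^*,b^*$ toward zero to multiples of $\varepsilon$. Write the results as $a^0+a$ and $b^0+b$, where $a^0,b^0$ contain exactly the rows of norm above $\eta^{-3}$. Replace $S$ by a nearest point $S^0$ of a minimal $(1/d)$-net of the Frobenius ball of radius $r$ about $U'\tilde XV$. Let $D$ be $D^*$ with $S^0$ in place of $S$. Put
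$$x=x^*+a^0D,\qquad y=y^*+b^0D',\qquad X^0=US^0V'+a^0y^{*\prime}+x^*b^{0\prime}+a^0Db^{0\prime}.$$
With $\Delta$ as in Lemma 3, we have $X=X^0+\Delta+R$. The matrix $R$ comes only from rounding, so $\|R\|_F\le C\varepsilon\sqrt d$.

On $\mathcal E^c$, take $X^0=\tilde X$ and set $a,b,x,y,D$ to zero. The boundedness conditions of Lemma 3 on $a,b,x,y,D$ now hold everywhere, with $B\lesssim1$. On $\mathcal E$, each row of $x$ is within $\lesssim d^{-1/2}$ of the corresponding row of $x^*+a^*D^*$, and similarly for $y$. Hence
$$\varrho_u+\varrho_i+\Delta_{ui}^2\lesssim\ell_{ui},\qquad E\|R\|_F^2\lesssim\varepsilon d.\tag{15}$$

Let $W_0$ record whether $\mathcal E$ occurs and, if it does, $(S^0,a^0,b^0)$. Let $W$ also include the rows disclosed in Lemma 3 with $\kappa=\eta^4$.

The integer vector $(a^0,b^0)/\varepsilon$ has at most $q=C\eta^4d$ nonzero entries, and $\ell_1$ norm at most $Cd/(\eta\varepsilon)$. It is determined by its signed support and the partial sums of its absolute values. It is thus encoded by at most $2q$ elements of a set of size $Cd/(\eta\varepsilon)$. Each disclosed row has entropy at most $C\log\{1/(\eta\varepsilon)\}$. We may therefore take
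$$H=C\eta^4d\log\{1/(\eta\varepsilon)\}+C\log(d/\eta).$$

*Step 3: linearization.* Let $\theta^0_{ui}$ be the point of $J$ nearest to $X^0_{ui}/\sigma_{ui}$, and put $\epsilon_{ui}=\theta_{ui}-\theta^0_{ui}$. Put $\varpi_{ui}=\ell_{ui}\min(1,\ell_{ui}^{1/2}/\sigma_{ui})$. Cauchy–Schwarz and $\Lambda(\Theta)\le\varepsilon$ give $\sum\varpi_{ui}\le Cd\sqrt\varepsilon$.

We have $|\epsilon_{ui}|\le\min(C,|\Delta_{ui}+R_{ui}|/\sigma_{ui})$. So (15) gives $\sigma_{ui}^2|\epsilon_{ui}|^3\lesssim\varpi_{ui}+R_{ui}^2$. Every $t\in[0,C]$ also satisfies $\ell_{ui}t\le\sigma_{ui}^2t^3+C\varpi_{ui}$. Since $\sum\sigma_{ui}^2h_{ui}^2\le C\varepsilon d$, we conclude that
$$E\sum\sigma_{ui}^2|\epsilon_{ui}|^3+E\sum\ell_{ui}(|\epsilon_{ui}|+h_{ui})\lesssim d\sqrt\varepsilon.\tag{16}$$

Take $s_1$ from Lemma 2, and put $\chi=s/s_1\le1+7\eta$ and $w_{ui}=I(\theta_{ui}^0)\pi_{ui}/(\alpha_u\beta_i)$. Define
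$$Y_{ui}=\frac{\chi}{\sigma_{ui}}\sum g_{\theta^0_{ui}}(r_t)-w_{ui}(X^0_{ui}-\sigma_{ui}\theta^0_{ui}),$$
where the sum is over the ratings $r_t$ of $(u,i)$ in the Poisson sample.

Let $\mathcal H$ be generated by $Z_1,\dots,Z_{s_0}$ and $W_0$, and let $\mathcal T$ also contain the parameter. Given $\mathcal T$, the $Y_{ui}$ are independent. By (3) and (5), they satisfy the conditions of Lemma 3 with
$$|e_{ui}|\le C(|R_{ui}|+\sigma_{ui}\epsilon_{ui}^2+\sigma_{ui}h_{ui}),\qquad v_{ui}=C(|\epsilon_{ui}|+h_{ui}).$$
By (15) and (16), we may take $\zeta\lesssim\sqrt\varepsilon$.

Apply Lemma 2 with $\check\theta_{ui}=(X^0_{ui}+\hat\Delta_{ui})/\sigma_{ui}$. For an absolute $C_2$,
$$4sEh^2(\hat\Theta,\Theta)\le d\big[K+C\eta+C\eta^2\log\{1/(\eta\varepsilon)\}+C\eta^{-C_2}\varepsilon^{1/32}\big].$$
With $c=1/\{32(C_2+1)\}$, this is at most $d(K+C\varepsilon^c)$.

*Step 4: a single estimator.* For fixed $n,m,s$, the class is totally bounded in $\Theta$ and in the total variation distance between laws of the data. All risk functions are uniformly equicontinuous. A finite subclass therefore determines every maximal risk to within $1/s$. The minimax theorem for finite parameter sets gives the first assertion.

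For the tail bound, compute $\tilde\Theta$ from all the data and put $r_0^2=Cd/s$, with $C$ large. Replace $\hat\Theta$ by $\tilde\Theta$ whenever $h(\hat\Theta,\tilde\Theta)>2r_0$. Lemma 1 then gives the second assertion. The replacement cannot increase the loss when $h(\tilde\Theta,\Theta)\le r_0$. For departures at most $d$, the complementary event adds at most $C/s$ to the risk. Since $\varepsilon\ge1/d$, the first assertion is preserved. ∎

### Proof of Lemma 4

Use the inner product $\langle A,B\rangle=s\sum\pi_{ui}I(\theta^0_{ui})A_{ui}B_{ui}$. Under the prior, $\|\Theta-\Theta^0\|_\infty\le t$ for some $t\to0$. Clip $\hat\Theta$ entrywise to this range, obtaining $\check\Theta$. Use (2) where $|\hat\theta-\theta|\le\sqrt t$, and $h\asymp|\hat\theta-\theta|$ elsewhere. This gives
$$4sh^2(\hat\Theta,\Theta)\ge(1-o(1))\|\check\Theta-\Theta\|^2.$$

We follow the van Trees argument (Gill and Levit, 1995). For $z_l>0$, let $S_l$ be the score of the joint density of parameter and data in the coordinate $z_l^{1/2}\xi_l$. Let $\Theta_l$ be the derivative of $\Theta$ in this coordinate at $\gamma^0$, so that $\|\Theta_l\|=1$. The derivative at a general point is affine in the centered perturbations. Integration by parts therefore gives $E(\check\Theta-\Theta)S_l=\Theta_l$. With $c_l=z_l/(z_l+1+\delta)$,
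$$E\|\check\Theta-\Theta\|^2\ge2\sum_lc_l-\sum_{l,k}c_lc_k\langle\Theta_l,\Theta_k\rangle ES_lS_k.$$

On the diagonal, $ES_l^2\le1/c_l+o(1)$. Off the diagonal, $ES_lS_k$ is an expected Fisher information entry. Writing $\alpha(V)$ and $\beta(V')$ for the probabilities of units, there are three cases.

- For two coordinates of one unit, or of disjoint units on the same side, $\langle\Theta_l,\Theta_k\rangle=0$.
- For a user $u$ and its group $V$, both $\langle\Theta_l,\Theta_k\rangle$ and $ES_lS_k$ are $O(\{\alpha_u/\alpha(V)\}^{1/2})$. These terms and their item versions total $O(z^*N^*)$.
- For a user unit $V$ and an item unit $V'$, both are $O(\{\alpha(V)\beta(V')\}^{1/2})$. These terms total $O(1)$.

Finally, $c_l\ge z_l/\{(1+\delta)(1+z_l)\}$. ∎

### Proof of Corollary 1

The upper bound follows from Theorem 1 and (6).

For the lower bound, divide the users greedily into $K$ classes of probability at least $1/(2K)$, and do the same for items. Give members of class $k$ the individual effect equal to $L/2$ times the $k$th coordinate vector. Set the group effects to zero. Use Lemma 4 with $z_l=1/\delta$ for individuals and $z_l=0$ for groups. The perturbations are $O(\rho^{-1/2})$. In general,
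$$\ell_u\le\alpha_u\mathbf x_u'\Big(\sum_{\tilde u}\alpha_{\tilde u}\mathbf x_{\tilde u}\mathbf x_{\tilde u}'\Big)^{-1}\mathbf x_u,\tag{17}$$
and similarly for items. The prior is therefore eventually supported on $3K$-incoherent matrices. Let $\delta\to0$. ∎

### Proof of Proposition 1

Set the group effects to zero. Let $q_i=2$ on a fixed set of $m/\rho$ items and $q_i=0$ elsewhere. Let the $p_u$ be independent and uniform on $\{-2,2\}$. Then $\Theta$ is $\rho$-incoherent.

With probability $(1-1/s)^s$, a given user rates none of these items, and the posterior of $p_u$ is uniform. The posterior expected loss at each of the corresponding entries is then
$$2-e^{-(\hat\theta-4)^2/8}-e^{-(\hat\theta+4)^2/8}\ge1-e^{-2}.$$
The Bayes risk is thus at least $(1-1/s)^s(1-e^{-2})n/s$, and $e^{-1}(1-e^{-2})>0.318$. ∎

### Proof of Theorem 2

By passing to subsequences, assume that $s\tau^2/d$ and $s\tau^2/(N+M)$ converge in $[0,\infty]$. By symmetry, assume $n\ge m$. There are three cases:

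(a) $s\tau^2=o(d)$; (b) $s\tau^2\asymp d$; (c) $s\tau^2/d\to\infty$.

Put $\lambda^*=\max\{I(\mathbf s'\mathbf t)|\mathbf t|^2:\mathbf s,\mathbf t\in[-L,L]^K\}$. Every $\lambda_l\le\lambda^*$, so $\mathcal P(\tau)\le\min(Kd,\lambda^*s\tau^2)$. Give all groups a maximizing pair of effects, and allocate $s\tau^2/n$ to each user's largest eigenvalue. This shows that $\mathcal P(\tau)\asymp\min(s\tau^2,d)$, and that $\mathcal P(\tau)=(1+o(1))\lambda^*s\tau^2$ in case (a). In case (c), well-conditioned group effects give $\mathcal P(\tau)\sim Kd$.

*Upper bound in case (c).* Assumption 3 gives $\rho\ge s/(A_0^2d)$. Apply Theorem 1 and (6).

*A decomposition for cases (a) and (b).* Here $\mu\tau^2\to0$. Let $\tilde{\mathbf p}_u,\tilde{\mathbf q}_i$ be the individual effects minus their weighted group means. Centering does not increase their weighted sum of squares. Let $\bar{\mathbf s}_v,\bar{\mathbf t}_j$ be the group effects plus those means. Since $\pi$ is a product, $\bar\theta_{ui}=\bar{\mathbf s}_{v_u}'\bar{\mathbf t}_{j_i}$, and
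$$\theta_{ui}-\bar\theta_{ui}=\tilde{\mathbf p}_u'\mathbf t_{j_i}+\mathbf s_{v_u}'\tilde{\mathbf q}_i+R_{ui},\qquad\sum\pi_{ui}R_{ui}^2\le C\tau^4.\tag{18}$$
The first two terms on the right are orthogonal on every block. Uniformly over the class, $\|\Theta-\bar\Theta\|_\infty=o(1)$ and $\sum\pi_{ui}(\theta_{ui}-\bar\theta_{ui})^2\le C\tau^2$.

*Upper bound in case (a).* Keep only the group labels and the rating from each observation. Let $\pi_{vj}$ be the probability of block $(v,j)$, and let $\mathsf V_{vj}$ be the variance of $\theta_{ui}$ within it. Averaging the expansion in (4) cancels its linear term. The pooled density is therefore within Hellinger distance $C\mathsf V_{vj}$ of $f_{\bar\theta}$. The reduced data follow an $N\times M$ model of rank at most $K$, with departure
$$\omega\le Cs\sum\pi_{vj}\mathsf V_{vj}^2=o(s\tau^2).$$
The reduced matrix is $\mu$-incoherent, so (6) gives it $\Lambda\le C\mu(N+M)/s\to0$.

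If $s\tau^2=O(N+M)$, then $N+M\to\infty$, and we apply Theorem 1 with $\varepsilon\to0$. Otherwise we apply Lemma 1. Either way, we obtain a block-constant estimator with
$$4sEh^2(\hat\Theta,\bar\Theta)\le K(N+M)+o(d_*).$$
By (2) and (18), $4sh^2(\bar\Theta,\Theta)\le(\lambda^*+o(1))s\tau^2$.

By (2) again, the block average of $f_{\theta_{ui}}^{1/2}$ is within $C\mathsf V_{vj}$ of $f_{\bar\theta}^{1/2}$. Hence, by Cauchy–Schwarz, the cross term in the expansion of $sEh^2(\hat\Theta,\Theta)$ about $\bar\Theta$ is $o(d_*)$. Adding the two bounds gives the claim.

*Upper bound in case (b).* Fix $\eta$ and a finitely supported prior. In Lemma 2, let $W$ be $(\mathbf S,\mathbf T,\bar{\mathbf S},\bar{\mathbf T})$ rounded toward zero to multiples of $1/s$. Then $H\le C(N+M)\log s=o(d)$. Use the rounded values below, and let $\theta_{ui}^0=\bar{\mathbf s}_{v_u}'\bar{\mathbf t}_{j_i}$. This changes $R_{ui}$ in (18) by $O(1/s)$.

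For $z>0$, put $c_l=(1-\sqrt{z/\lambda_l})_+$, with $c_l=0$ if $\lambda_l=0$. Then
$$\max_{x\ge0}\Big\{\frac{\lambda_lx}{1+\lambda_lx}-zx\Big\}=c_l^2.$$
Apply Lagrange duality to the allocation in (7), and increase the optimal multiplier by $\eta$. This gives $z\ge\eta$ with
$$zs\tau^2+\sum_lc_l^2\le\mathcal P(\tau)+\eta s\tau^2.$$

Let $T_u=(s_1\alpha_u)^{-1}\sum g_{\theta^0_{ui}}(r)\,\mathbf t_{j_i}$, summed over the ratings of $u$ in the Poisson sample. By (3), (18) and the centering of $\tilde{\mathbf q}$, its mean given $\gamma$ is $G_u\tilde{\mathbf p}_u+e_u$, where $s\sum\alpha_u|e_u|^2=o(d)$. Its covariance is at most $(1+o(1))G_u/(s_1\alpha_u)$.

Obtain $\hat{\mathbf p}_u$ by multiplying $T_u$ by $c_l/\lambda_l\le1/\eta$ in each eigendirection of $G_u$, with $0/0=0$. Define $\hat{\mathbf q}_i$ likewise. Since $\lambda_l(1-c_l)^2\le z$, the bias–variance decomposition gives
$$sE\sum_u\alpha_u|G_u^{1/2}(\hat{\mathbf p}_u-\tilde{\mathbf p}_u)|^2+sE\sum_i\beta_i|G_i^{1/2}(\hat{\mathbf q}_i-\tilde{\mathbf q}_i)|^2\le\mathcal P(\tau)+O(\eta d)+o(d).$$

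Now center the estimates within groups. This does not increase the left side, because $G_u$ and $G_i$ are constant on groups. It also makes the user and item errors orthogonal on each block.

Apply Lemma 2 with $\check\theta_{ui}=\theta^0_{ui}+\hat{\mathbf p}_u'\mathbf t_{j_i}+\mathbf s_{v_u}'\hat{\mathbf q}_i$. The cubic term is $o(d)$. Hence $4s$ times the Bayes risk is at most $\mathcal P(\tau)+O(\eta d)+o(d)$, uniformly over priors. Apply the minimax theorem as in Theorem 1, and let $\eta\to0$.

*Lower bound.* Fix $\delta$. Divide the user groups into $K$ classes of probability at least $1/(2K)$, and do the same for item groups.

Any group effects can be made well conditioned by a change of size $O(\delta)$. Multiply them by $1-2\delta$, and add $tL$ to the $k$th coordinate in class $k$. The determinant of the $K\times K$ matrix of class averages is a monic polynomial of degree $K$ in $tL$. For some $t\in[0,\delta]$, its absolute value is at least $\delta^K/C$. Jensen's inequality then bounds the Gram matrix below. Do this separately for users and items.

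In cases (a) and (b), choose group effects and an allocation as follows. In case (a), start from those given at the beginning of the proof. In case (b), start from a maximizer of (7) and set to zero every $x_l>1/\delta$; there are at most $\delta s\tau^2$ of these. In both cases, apply the change just described and multiply the allocation by $1-\delta$. The ordered eigenvalues move by $O(\delta)$, so the objective falls by $O(\delta s\tau^2)$.

In case (c), take any well-conditioned group effects obtained in this way, and put $x_l=1/(\delta\lambda_l)$. In all three cases, eventually,
$$\sum_lx_l\le(1-\delta)s\tau^2,\qquad x_l\le C_\delta\min(1,s\tau^2/d),\qquad\sum_l\frac{\lambda_lx_l}{1+\lambda_lx_l}\ge\{1-O(\delta)\}\mathcal P(\tau).$$

Let $\gamma^0$ have these group effects and zero individual effects. Apply Lemma 4 with $z_l=\lambda_lx_l$ for individuals and $z_l=1/\delta$ for groups. The squared perturbations are at most $C_\delta\min(\tau^2,d/s)$ for individuals and $C_\delta(N+M)/s$ for groups, so they tend to zero. Also $z^*N^*=o(d_*)$, because $z^*\to0$ in case (a) and $N+M=o(d_*)$ otherwise. Hence $4s$ times the Bayes risk is at least
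$$\{1-O(\delta)-o(1)\}\{K(N+M)+\mathcal P(\tau)\}.$$

It remains to check the constraints. Since $\mu\to\infty$, the bounds on single effects eventually hold. By (17), so does the incoherence of $\Theta$ and $\bar\Theta$. The weighted sum of squares of the individual effects is $s^{-1}\sum_lx_l\xi_l^2$. By Hoeffding's inequality, it exceeds $\tau^2$ with probability at most $e^{-d/C_\delta}$. Since $\log s=o(d)$, this event contributes $o(1)$ to $4s$ times the Bayes risk. Letting $\delta\to0$ gives the lower bound. ∎
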